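\documentclass[aip,preprint]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A short proof of the optimal system size theorem for complex Ginibre matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider a linear network of $n$ units with independent centered complex Gaussian couplings of variance $\sigma^2/n$. Wainrib and Garc\'ia del Molino showed that, as $\sigma$ increases to the critical value $1$, the size at which instability is most likely diverges and the probability of instability at that size tends to one. Their proof rests on the Gumbel law for the rightmost eigenvalue. We give a short proof which uses only Ginibre's eigenvalue density and the classical central limit theorem. With one more estimate, the method also shows that the optimal size is of order $(1-\sigma)^{-2}$ as $\sigma\to1^-$.
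\end{abstract}

\maketitle

{\bf A very large randomly coupled network loses stability when the disorder of its couplings crosses a critical level. Just below this level a finite network can still be unstable, and this is most likely at an intermediate size. For complex Gaussian couplings, the effect has been explained through the limit law of the rightmost eigenvalue of a random matrix, which takes a delicate asymptotic analysis to establish. We show here that a rough count is enough. The probability that the unstable half-plane contains no eigenvalue is exponentially small in the mean number of eigenvalues there. Near criticality, and for a suitable size, this mean is large because a long thin rectangle fits inside the half-plane while staying close to the edge of the spectrum.}

\section{Introduction}
\label{sec:intro}

Random matrices have been used to study the stability of large systems since the work of May\cite{may}. A standard example is the neural network of Sompolinsky, Crisanti and Sommers\cite{scs},
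\begin{equation}
\frac{dx_i}{dt}=-x_i+\sum_{j=1}^n J_{ij}\phi(x_j),\qquad 1\leq i\leq n,
\label{eq:network}
\end{equation}
where $\phi$ is an odd sigmoid with $\phi'(0)=1$ and the $J_{ij}$ are independent centered Gaussian variables of variance $\sigma^2/n$. The linearization at the origin, $\dot x=(\mathbf J-I)x$, is asymptotically stable exactly when the spectrum of $\mathbf J=(J_{ij})$ lies in $\{\Re z<1\}$. For large $n$ the spectrum fills the disk of radius $\sigma$, so the critical disorder is $\sigma=1$.

Wainrib and Garc\'ia del Molino\cite{wg} found numerically that, for $\sigma$ slightly below $1$, sustained activity in \eqref{eq:network} is most likely at an intermediate size. Their theorem on this \emph{system size resonance} concerns the linearized system with complex Gaussian entries. It states that, as $\sigma\to1^-$,

(i) the size which maximizes the probability of instability tends to infinity;

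(ii) the maximal probability tends to $1$.

They deduce this from Bender's theorem\cite{bender} that the largest real part of the eigenvalues has Gumbel fluctuations, which is obtained by a saddle point analysis of the correlation kernel. The shortest proof of the Gumbel law that we know is due to Cipolloni, Erd\H{o}s, Schr\"oder and Xu\cite{cesx}. It approximates a Fredholm determinant by the exponential of a trace. This requires sharp asymptotics of the trace and a Hilbert--Schmidt estimate, both derived from uniform expansions of the incomplete Gamma function, with complex argument for the latter. Subsequent work gives rates of convergence\cite{huma,mameng} and large deviations on both sides of the edge\cite{xuzeng,byun}.

Our aim is to prove (i) and (ii) without this analysis. The observation is that the determinant never has to be approximated. It is always \emph{bounded above} by the exponential of minus the trace, and this is the direction that (ii) requires. No off-diagonal estimate is then needed, and a crude lower bound on the trace suffices. The only result we take from random matrix theory is Ginibre's density\cite{ginibre}, from which the proof of Ref.~\onlinecite{cesx} also starts.

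We first bound the probability of stability in terms of a single integral (\textbf{section II}), and then prove the theorem (\textbf{section III}). In \textbf{section IV}, which is not needed for the theorem, we discuss the method and use it to find the order of the optimal size.

\section{Probability of linear stability}
\label{sec:stability}

From now on, $\mathbf J$ is an $n\times n$ matrix with independent entries of law $\mathcal N(0,\frac{\sigma^2}{2n}I_2)$ on $\C\equiv\mathbb R^2$, and $\lambda_1,\dots,\lambda_n$ are its eigenvalues. We set
\begin{equation}
p_n(\sigma)=\P\Big[\max_{1\leq k\leq n}\Re\lambda_k<1\Big],\qquad q_n(\sigma)=1-p_n(\sigma).
\end{equation}
By Ginibre's formula\cite{ginibre}, the points $z_k=\sqrt n\,\lambda_k/\sigma$, listed in random order, have the density
\begin{equation}
\frac{e^{-\sum_k|z_k|^2}}{\pi^n\,1!\,2!\cdots n!}\prod_{j<k}|z_j-z_k|^2
=\frac1{n!}\Big|\det\big(\psi_k(z_j)\big)_{j,k=1}^n\Big|^2,
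\qquad
\psi_k(z)=\frac{z^{k-1}e^{-|z|^2/2}}{\sqrt{\pi\,(k-1)!}}.
\label{eq:ginibre}
\end{equation}
The equality is Vandermonde's identity, and polar coordinates show that the $\psi_k$ are orthonormal in $L^2(\C)$. In these variables, $p_n(\sigma)$ is the probability that no $z_k$ lies in the half-plane
\[
H=\{z\in\C:\ \Re z\geq\sqrt n/\sigma\}.
\]
The density \eqref{eq:ginibre} does not depend on $\sigma$ and is positive almost everywhere. Hence
\begin{equation}
p_n(\sigma)\geq p_n(1)>0\qquad\text{for }0<\sigma\leq1.
\label{eq:positive}
\end{equation}

Let $S_n$ be a sum of $n$ independent exponential variables of mean $1$. For $t\geq0$ its tail is
\[
Q_n(t):=\P[S_n>t]=e^{-t}\sum_{k=0}^{n-1}\frac{t^k}{k!},
\]
so that $\sum_{k=1}^n|\psi_k(z)|^2=Q_n(|z|^2)/\pi$. We define
\begin{equation}
\mu_n(\sigma)=\frac1\pi\int_H Q_n(|z|^2)\,d^2z,
\label{eq:mu}
\end{equation}
which is the mean number of the $z_k$ in $H$. The following inequalities are standard for determinantal processes\cite{hkpv}, and we include their proof.

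\begin{lemma}\label{lem}
For all $n\geq1$ and $\sigma>0$, we have $q_n(\sigma)\leq\mu_n(\sigma)$ and $p_n(\sigma)\leq e^{-\mu_n(\sigma)}$.
\end{lemma}

\begin{proof}
Let $A$ be the $n\times n$ Hermitian matrix with entries $A_{jk}=\int_H\psi_j\overline{\psi_k}\,d^2z$. Both $A$ and $I-A$ are Gram matrices, of the $\psi_k$ on $H$ and on $\C\setminus H$ respectively. So the eigenvalues $a_1,\dots,a_n$ of $A$ lie in $[0,1]$, and their sum is $\operatorname{tr}A=\mu_n(\sigma)$. We expand the determinant in \eqref{eq:ginibre} and its conjugate over permutations $\alpha,\beta$, and integrate over $(\C\setminus H)^n$:
\begin{equation}
p_n(\sigma)=\frac1{n!}\sum_{\alpha,\beta}\sgn(\alpha\beta)\prod_{j=1}^n(I-A)_{\alpha(j)\beta(j)}
=\det(I-A)=\prod_{k=1}^n(1-a_k).
\label{eq:product}
\end{equation}
This product lies between $1-\sum_ka_k$ and $e^{-\sum_ka_k}$.
\end{proof}

The computation \eqref{eq:product} is Andr\'eief's identity. The same finite determinant is the starting point of Ma and Meng\cite{mameng}, and the use of the variables $S_n$ for this ensemble goes back at least to Kostlan\cite{kostlan}.

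\section{Extreme eigenvalues and optimal size}
\label{sec:extreme}

We call an integer $n^*(\sigma)\geq1$ an \emph{optimal size} if $q_{n^*(\sigma)}(\sigma)=\sup_{n\geq1}q_n(\sigma)$. The following is Theorem 1 of Ref.~\onlinecite{wg}, with the existence of an optimal size made explicit and with ties allowed.

\begin{theorem}[Wainrib and Garc\'ia del Molino]\label{thm}
For the complex Gaussian matrices above and every $\sigma\in(0,1)$, we have $q_n(\sigma)\to0$ as $n\to\infty$, and an optimal size exists. For any choice of optimal sizes,
\begin{equation}
\lim_{\sigma\to1^-}n^*(\sigma)=+\infty
\label{eq:size}
\end{equation}
and
\begin{equation}
\lim_{\sigma\to1^-}q_{n^*(\sigma)}(\sigma)=1.
\label{eq:height}
\end{equation}
\end{theorem}

The idea is geometric. The points $z_k$ fill the disk of radius $\sqrt n$, and their mean density is still of order one at bounded distance outside it. For $n$ of order $(1-\sigma)^{-2}$, the boundary of $H$ passes at bounded distance from this disk. A circle of radius $\sqrt n$ stays within bounded distance of its tangent over a length $n^{1/4}$, so $H$ contains about $n^{1/4}$ points on average.

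\begin{proof}
\emph{Step 1: an optimal size exists.} Fix $\sigma\in(0,1)$. Since $t^k\leq\sigma^{-2n}(\sigma^2t)^k$ for $k<n$, we have $Q_n(t)\leq\sigma^{-2n}e^{-(1-\sigma^2)t}$. As $|z|^2\geq n/\sigma^2$ on $H$, Lemma~\ref{lem} and polar coordinates give
\[
q_n(\sigma)\leq\mu_n(\sigma)\leq\int_{n/\sigma^2}^\infty Q_n(t)\,dt
\leq\frac{\big(\sigma^{-2}e^{1-\sigma^{-2}}\big)^n}{1-\sigma^2}.
\]
This tends to $0$ as $n\to\infty$, because $ue^{1-u}<1$ for $u>1$. Since $q_1(\sigma)>0$, the supremum is attained.

\emph{Step 2: one size is very likely to be unstable.} Let $\sigma\in[1/2,1)$, and put $\varepsilon=1/\sigma-1$ and $m=\lfloor\varepsilon^{-2}\rfloor\geq1$. Then $\sqrt m/\sigma=\sqrt m+\varepsilon\sqrt m\leq\sqrt m+1$. So, for the size $n=m$, the half-plane $H$ contains the rectangle
\[
\sqrt m+1\leq\Re z\leq\sqrt m+2,\qquad 0\leq\Im z\leq m^{1/4}.
\]
Its area is $m^{1/4}$, and on it $|z|^2\leq m+5\sqrt m+4\leq m+9\sqrt m$. Therefore
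\[
\mu_m(\sigma)\geq\frac{m^{1/4}}{\pi}\,\P\big[S_m>m+9\sqrt m\,\big]\geq c\,m^{1/4}
\]
for an absolute constant $c>0$. Indeed, the probability is positive for each $m$, and it has a positive limit by the central limit theorem. An optimal size minimizes $p_n(\sigma)$, so Lemma~\ref{lem} gives
\begin{equation}
p_{n^*(\sigma)}(\sigma)\leq p_m(\sigma)\leq e^{-c\,m^{1/4}}.
\label{eq:key}
\end{equation}
Since $m\to\infty$ as $\sigma\to1^-$, this proves \eqref{eq:height}.

\emph{Step 3: bounded sizes are not optimal.} Fix $N\geq1$. By \eqref{eq:positive}, every $n\leq N$ satisfies $p_n(\sigma)\geq\min_{k\leq N}p_k(1)>0$. By \eqref{eq:key}, $p_{n^*(\sigma)}(\sigma)$ is below this minimum for all $\sigma$ close enough to $1$, and then $n^*(\sigma)>N$. This proves \eqref{eq:size}.
\end{proof}

Step 1 is the usual first moment bound, of which a sharper form is given by Xu and Zeng\cite{xuzeng}. Up to logarithmic factors, the rectangle in Step 2 has the shape of the box in which Ref.~\onlinecite{cesx} locates the rightmost eigenvalue.

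Like the original theorem, this proof concerns complex entries and linear stability. For real entries the eigenvalues form a Pfaffian process, so the proof of Lemma~\ref{lem} does not apply, although the Gumbel law is known in that case too\cite{ap,cesx}. We make no claim about the attractors of the nonlinear system \eqref{eq:network}.

\section{Discussion}

Ref.~\onlinecite{wg} illustrates the resonance with the maximum of $n$ independent variables, and identifies the dependence between eigenvalues as the obstacle that Bender's theorem overcomes. Formula \eqref{eq:product} explains why this obstacle can be avoided. By the inequality of arithmetic and geometric means,
\[
p_n(\sigma)\leq\Big(1-\frac{\mu_n(\sigma)}{n}\Big)^n.
\]
The right side is the probability that $n$ independent points, each distributed as $z_1$, all avoid $H$. Thus dependence can only make instability more likely.

Little is lost in this comparison. Reversing it up to a constant in the exponent gives the rates in both limits of Theorem~\ref{thm}. We have not found these rates in the literature.

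\begin{proposition}\label{prop}
For the complex Gaussian matrices above, there are absolute constants $c_1,c_2>0$ such that, for every $\sigma\in[1/2,1)$ and every optimal size,
\[
\frac{c_1}{(1-\sigma)^2}\leq n^*(\sigma)\leq\frac{c_2}{(1-\sigma)^2},
\qquad
\frac{c_1}{\sqrt{1-\sigma}}\leq-\log p_{n^*(\sigma)}(\sigma)\leq\frac{c_2}{\sqrt{1-\sigma}}.
\]
\end{proposition}

\begin{proof}
The numbers $Q_n(n)$ are smaller than $1$ and tend to $1/2$, so $\theta:=\sup_nQ_n(n)<1$. On the set $\{|z|^2\geq n\}$, the Gram matrix of $\psi_1,\dots,\psi_n$ is diagonal, with entries $Q_k(n)\leq Q_n(n)\leq\theta$. This set contains $H$, so $A\leq\theta I$ and every $a_k$ is at most $\theta$. Using $-\log(1-a)\leq a/(1-a)$ in \eqref{eq:product}, we obtain
\begin{equation}
-\log p_n(\sigma)\leq\frac{\mu_n(\sigma)}{1-\theta}.
\label{eq:reverse}
\end{equation}

To bound $\mu_n(\sigma)$, keep $\varepsilon=1/\sigma-1$, and put $s=\varepsilon\sqrt n$ and $T=(S_n-n)/\sqrt n$. Write the points of $H$ as $z=\sqrt n+x+in^{1/4}y$, with $x\geq s$ and $y\in\mathbb R$. Then $|z|^2\geq n+\sqrt n\,(2x+y^2)$, so $Q_n(|z|^2)\leq\P[T>2x+y^2]$. The region $\{(x,y):x\geq s,\ 2x+y^2<T\}$ has area $\frac23(T-2s)_+^{3/2}$, and Fubini's theorem gives
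\[
\mu_n(\sigma)\leq\frac{2n^{1/4}}{3\pi}\,\E\big[(T-2s)_+^{3/2}\big].
\]
We have $\E T^2=1$ and $\E T^4=3+6/n\leq9$. The last expectation is therefore at most $1$, and also at most $(2s)^{-5/2}\,\E T^4\leq2s^{-5/2}$. Since $n^{1/4}=\sqrt{s/\varepsilon}$,
\begin{equation}
\mu_n(\sigma)\leq\varepsilon^{-1/2}\min\big(s^{1/2},s^{-2}\big).
\label{eq:upper}
\end{equation}

Now take $n=n^*(\sigma)$. We combine \eqref{eq:key}, where $m\geq\varepsilon^{-2}/2$, with \eqref{eq:reverse} and \eqref{eq:upper}:
\[
\frac c2\leq-\sqrt\varepsilon\,\log p_{n^*(\sigma)}(\sigma)
\leq\frac{\min(s^{1/2},s^{-2})}{1-\theta}\leq\frac1{1-\theta}.
\]
In particular $s^2=\varepsilon^2n^*(\sigma)$ lies between $b^4$ and $1/b$, where $b=c(1-\theta)/2$. Both claims follow, because $1-\sigma\leq\varepsilon\leq2(1-\sigma)$.
\end{proof}

The resonance thus takes place when the width $n^{-1/2}$ of the spectral edge is comparable to the distance $1-\sigma$ to criticality. The logarithmic corrections in the Gumbel law do not enter the order of the optimal size.

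\end{document}
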